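# An Elementary Proof of Validity for the Paciorek–Schervish Nonstationary Covariance Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Paciorek and Schervish (2006) showed that an isotropic correlation function that is positive definite in every Euclidean dimension can be combined with arbitrary spatially-varying positive definite matrices to give a valid nonstationary correlation function. The existing proofs known to us pass through a mixture of Gaussians, supplied in general by Schoenberg's representation theorem. We give a short proof that needs no such representation. We apply the hypothesis to points on orthogonal axes, complete a square, and evaluate a telescoping integral in polar coordinates. The argument is self-contained and uses only linear algebra and calculus. It gives the full theorem, in every dimension, with no continuity assumption on the correlation function or on the matrices.

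**Keywords:** nonstationary covariance; positive definiteness; kernel convolution; finite differences

## 1 Introduction

A recurring problem in spatial statistics is to let the range and direction of dependence change with location while keeping the covariance function positive definite. Higdon, Swall, and Kern (1999) obtained such a function in closed form by convolving Gaussian kernels. Paciorek and Schervish (2006, Theorem 1), following Paciorek (2003), showed that the squared exponential in that formula can be replaced by any isotropic correlation function that is valid in all dimensions. They write the correlation function as a scale mixture of squared exponentials, using Schoenberg (1938), and treat each component by convolution.

Later work has kept the mixture. Stein (2005) and Anderes and Stein (2011) let the mixing weights vary in space, while Schlather (2010), Fouedjio, Desassis, and Rivoirard (2016), and Menegatto and Oliveira (2021) build related classes from Gaussian mixtures. Emery and Arroyo (2018) and Allard, Benoit, and Obakrim (2025) use spectral forms for simulation.

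The substantial step in this approach is the existence of the mixing measure, and even the short proofs of Schoenberg's theorem rest on other representation theorems (see Kühn and Schilling (2018) for a review). Ressel (1976) uses Bochner's theorem and the Hausdorff moment problem. Kelker (1970) and Khoshnevisan (2005) use the theorems of Bochner and de Finetti. Wendland (2005, Theorem 7.13), building on Kuelbs (1973) and Wells and Williams (1975), shows that iterated differences alternate in sign, after which the Hausdorff–Bernstein–Widder theorem supplies the measure.

In this work, we show that the measure can be dispensed with. We extract one elementary inequality from the hypothesis (Section 2.2) and integrate it over space (Section 2.3). Two short computations finish the proof (Appendices 1 and 2). We compare the argument with the mixture proof in Section 3.

## 2 Positive definiteness without scale mixtures

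In this section we fix notation and derive the inequality on which the proof rests. As in Paciorek and Schervish (2006), a symmetric function $C$ is called positive definite if every finite sum $\sum_{i,j}a_ia_jC(x_i,x_j)$ with real weights is non-negative. We write $|\cdot|$ for the determinant of a matrix and $\|\cdot\|$ for the Euclidean norm.

### 2.1 Review of the nonstationary construction

Each location $x_i\in\mathbb R^p$ has a kernel matrix $\Sigma_i=\Sigma(x_i)$, which is $p\times p$, symmetric and strictly positive definite. Set

$$
Q_{ij}=(x_i-x_j)^T\Big(\frac{\Sigma_i+\Sigma_j}{2}\Big)^{-1}(x_i-x_j),\qquad
D_{ij}=|\Sigma_i|^{1/4}|\Sigma_j|^{1/4}\Big|\frac{\Sigma_i+\Sigma_j}{2}\Big|^{-1/2}. \tag{1}
$$

Let $R^S$ be an isotropic correlation function valid in every dimension, and put $f(t)=R^S(\sqrt t)$. That is, $f(0)=1$ and $f(\|y-y'\|^2)$ is positive definite on every $\mathbb R^d$. Considering two points shows that $-1\le f\le1$.

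The goal is to show that $D_{ij}f(Q_{ij})$ is positive definite. The hypothesis cannot be applied directly, because $\sqrt{Q_{ij}}$ need not be a distance.

### 2.2 From distances to sums via orthogonal axes

Let $\mathcal H$ be the class of functions $g:[0,\infty)\to\mathbb R$ such that

$$
\sum_{i,j=1}^n a_ia_j\,g(t_i+t_j)\ge0\qquad\text{for all } n,\ a_i\in\mathbb R,\ t_i\ge0. \tag{2}
$$

We need three facts about this class. They are classical (see Berg, Christensen, and Ressel 1984), and we prove them in full.

**(A)** *The function $f$ belongs to $\mathcal H$.*

Take orthonormal vectors $e_{ik}\in\mathbb R^{nN}$, for $i\le n$ and $k\le N$, and put weight $a_i/N$ at the point $\sqrt{t_i}\,e_{ik}$. Points with labels $(i,k)\ne(j,l)$ are at squared distance $t_i+t_j$, so the hypothesis gives

$$
\sum_{i,j}a_ia_jf(t_i+t_j)+\frac1N\sum_i a_i^2\big(1-f(2t_i)\big)\ge0 .
$$

Now let $N\to\infty$.

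**(B)** *Let $h>0$ and $\Delta g(t)=g(t)-g(t+h)$. If $g\in\mathcal H$, then $e^{-ht}g(t)$ and $\Delta^2g$ belong to $\mathcal H$.*

For the first function, apply (2) with weights $a_ie^{-ht_i}$. For the second, apply (2) with weight $a_i$ at $t_i$ and weight $-a_i$ at $t_i+h$.

**(C)** *The function $f$ is continuous on $(0,\infty)$.*

Members of $\mathcal H$ are non-negative (take $n=1$), so $\Delta^2f\ge0$ for every $h$. The successive increments of $f$ along an arithmetic progression are therefore nondecreasing. If $K$ is a positive integer and $-t\le K\delta\le t$, then

$$
-2\le f(t)-f(t-K\delta)\le K\big(f(t+\delta)-f(t)\big)\le f(t+K\delta)-f(t)\le2 .
$$

For fixed $t>0$, we can let $K\to\infty$ as $\delta\to0$, which proves continuity. This is the argument for bounded midpoint convex functions of Jensen (1906).

### 2.3 Generalizing the convolution integral

Define

$$
q_i(u)=2(u-x_i)^T\Sigma_i^{-1}(u-x_i),\qquad w_i=2^{p/2}|\Sigma_i|^{-1/4}.
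$$

Call a function $g$ on $[0,\infty)$ *damped* if it is measurable and bounded in absolute value by $Ce^{-ct}$ for some $C,c>0$. Completing the square (see Appendix 1) shows that for every damped $g$,

$$
D_{ij}\int_{\mathbb R^p}g(Q_{ij}+\|v\|^2)\,dv=w_iw_j\int_{\mathbb R^p}g\big(q_i(u)+q_j(u)\big)\,du. \tag{3}
$$

For $g(t)=e^{-t}$, this is the convolution formula of Higdon et al. (1999), whose right side is positive definite because the integrand factors. However, factorization is more than we need. For any damped $g\in\mathcal H$, we can apply (2) at each $u$, with $t_i=q_i(u)$, to get

$$
\sum_{i,j}a_ia_jD_{ij}\int_{\mathbb R^p}g(Q_{ij}+\|v\|^2)\,dv
=\int_{\mathbb R^p}\sum_{i,j}(a_iw_i)(a_jw_j)\,g\big(q_i(u)+q_j(u)\big)\,du\ \ge\ 0. \tag{4}
$$

It remains to choose $g$ so that the integral over $v$ approximates a positive multiple of $f(Q_{ij})$. Integrating over two coordinates of $v$ undoes one difference $\Delta$, and (B) allows any even number of differences. This yields the theorem of Paciorek and Schervish (2006); the details are in Appendix 2.

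**Theorem 1.** *Let $R^S:[0,\infty)\to\mathbb R$ satisfy $R^S(0)=1$, and suppose that $R^S(\|y-y'\|)$ is positive definite on $\mathbb R^d$ for every $d\ge1$. Then for every $p\ge1$, and every assignment $x\mapsto\Sigma(x)$ of symmetric, strictly positive definite $p\times p$ matrices to the points of $\mathbb R^p$,*

$$
R^{NS}(x_i,x_j)=|\Sigma_i|^{1/4}|\Sigma_j|^{1/4}\Big|\frac{\Sigma_i+\Sigma_j}{2}\Big|^{-1/2}R^S\big(\sqrt{Q_{ij}}\big)
$$

*is a correlation function, positive definite on $\mathbb R^p$.*

## 3 Discussion

We have proved Theorem 1 directly from the definition of positive definiteness. The mixture proof has three stages: an argument in growing dimension, a representation theorem that produces a measure, and a Gaussian integral. We keep elementary versions of the first stage, in (A), and of the third, in (3). The second stage is replaced by the one-line integral (5) below. No Fourier transform, moment problem, compactness argument or exchangeability theorem is involved.

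The comparison is between complete arguments. A reader who takes Schoenberg's theorem as given can finish the mixture proof in a few lines, and also obtains a mixing measure, which is useful for simulation. Our proof provides no such measure, but it is complete in about a page.

The individual devices are not new. Points on orthogonal axes and iterated differences appear in proofs of Schoenberg's theorem (Kuelbs 1973; Wells and Williams 1975; Wendland 2005). Identity (3) is the calculation in Appendix 1 of Paciorek and Schervish (2006), carried out for a general integrand. The relation between integrating out two coordinates and taking one antiderivative is the *montée* of Matheron (1965). What we have not seen elsewhere is the use of (2) inside the convolution integral, as in (4), followed by inversion within $\mathcal H$. It is this step that makes the mixture unnecessary.

## 4 Appendix 1: Completing the square

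Here we verify (3). Let $z=(\Sigma_i+\Sigma_j)^{-1}(x_i-x_j)$, so that $x_i-\Sigma_iz=x_j+\Sigma_jz$, and call this common point $u_0$. For $u=u_0+y$ we have $u-x_i=y-\Sigma_iz$ and $u-x_j=y+\Sigma_jz$. The cross terms in $q_i+q_j$ cancel, leaving

$$
q_i(u)+q_j(u)=2z^T(\Sigma_i+\Sigma_j)z+y^TBy=Q_{ij}+y^TBy,
$$

where

$$
B=2(\Sigma_i^{-1}+\Sigma_j^{-1})=4\,\Sigma_i^{-1}\,\frac{\Sigma_i+\Sigma_j}{2}\,\Sigma_j^{-1}.
$$

The product form of $B$ shows that $w_iw_j|B|^{-1/2}=D_{ij}$, so the substitution $v=B^{1/2}y$ gives (3).

## 5 Appendix 2: Proof of Theorem 1

Proof of Theorem 1: The function $R^{NS}(x_i,x_j)=D_{ij}f(Q_{ij})$ is symmetric, and equals 1 on the diagonal because $D_{ii}=1$ and $Q_{ii}=0$. Fix locations $x_1,\dots,x_n$ and real weights $a_1,\dots,a_n$. By merging repeated locations, we may assume that $Q_{ij}>0$ for $i\ne j$. Appending zero coordinates to each $x_i$ and an identity block to each $\Sigma_i$ leaves (1) unchanged, so we may also assume that $p=2m$ with $m$ even.

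For $h>0$, let

$$
f_h(t)=e^{-ht}f(t),\qquad g=\Delta^mf_h .
$$

By (A) and (B), $g\in\mathcal H$. By (C) and the boundedness of $f$, the function $f_h$ and all its differences are damped.

For any damped $\phi$ and $t\ge0$, polar coordinates with $r=\|v\|^2$ give

$$
\int_{\mathbb R^2}\Delta\phi(t+\|v\|^2)\,dv=\pi\int_0^\infty\big(\phi(t+r)-\phi(t+r+h)\big)\,dr=\pi\int_0^h\phi(t+r)\,dr. \tag{5}
$$

Split $\mathbb R^p$ into $m$ coordinate planes and apply (5) to each in turn, with $\phi=\Delta^{m-1}f_h,\dots,\Delta f_h,f_h$. All the integrals converge absolutely, and we obtain

$$
\frac1{(\pi h)^m}\int_{\mathbb R^p}g(t+\|v\|^2)\,dv=\frac1{h^m}\int_{[0,h]^m}f_h(t+r_1+\dots+r_m)\,dr=:F_h(t).
$$

Thus $F_h(t)$ is an average of values of $f_h$ on $[t,t+mh]$. In particular $F_h(0)\le1$, and by (C), $F_h(t)\to f(t)$ as $h\to0$ for each $t>0$. Dividing (4) by $(\pi h)^m$ gives

$$
0\le\sum_{i,j}a_ia_jD_{ij}F_h(Q_{ij})\le\sum_ia_i^2+\sum_{i\ne j}a_ia_jD_{ij}F_h(Q_{ij}).
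$$

As $h\to0$, the right side converges to $\sum_{i,j}a_ia_jR^{NS}(x_i,x_j)$, which is therefore non-negative.

Q.E.D.

Remark: The diagonal terms enter only through the bound $F_h(0)\le1$, so $R^S$ need not be continuous at the origin. Correlation functions with a nugget effect, which the mixture proof must treat separately, are covered by the same argument.
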